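\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\DTISP}{\mathit{DTISP}}

\begin{document}

\title{Natural Proofs and Advice Complexity Classes:\\ a Direct Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Hugel} showed that a large, easily tested property of boolean functions cannot be useful against an advice class with sufficiently greater constructible time and space bounds. His proof goes through Kolmogorov-Loveland sets and their immunity. We replace it by a single clocked machine, which also saves a logarithmic factor and all of the extra advice.

We make explicit two assumptions that his proof uses tacitly:
\begin{enumerate}
\item The property is nonempty at the lengths witnessing its density;
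\item The bound on the number of candidates to be searched is non-decreasing. We do not need this when the advice is shorter than half the truth table. With longer advice, the statement without it can fail relative to an oracle.
\end{enumerate}
We also derive his two hierarchy theorems, the second for constructible bounds, from the classical voting argument.
\end{abstract}

\section{Introduction}

A natural property is a set of truth tables with many members and an easy membership test. It is useful against a class if the languages of that class eventually avoid it. \citet{RR} showed, under a cryptographic assumption, that natural properties are not useful against polynomial-size circuits. For an unconditional barrier at constant depth, see \citet{Loff}.

No cryptography is needed against a class that can afford to look for a member of the property. The first word of a given length in a decidable set has a short description, and resource-bounded versions of this fact go back to \citet{Hartmanis} and \citet{Longpre}; see also \citet{AS}. Turning a useful property into a hard language is likewise a familiar step \citep{IKW,Williams}.

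Building on Hartmanis and Longpr\'e, \citet{Hugel} obtained two hierarchy theorems for advice classes and, as his final result, a theorem excluding natural proofs between such classes (his Theorem~8). The only proof of that theorem known to us is his own. He defines resource-bounded Loveland sets by means of a universal machine, and relates them to advice classes by a Connection Lemma. He then proves that their complements are immune, paying for the Hennie-Stearns simulation. Finally he argues by contradiction, removing finitely many words from the property.

Our aim is to show that one idea of that proof suffices, namely the search for the first accepted word. The searching machine, given a clock and the advice of the membership test, already decides the required language. Thus:
\begin{enumerate}
\item Theorem~\ref{main} proves his theorem from the definitions, with no description complexity, universal machine or auxiliary lemma. It keeps his tacit nonemptiness assumption. It needs his tacit monotonicity assumption only for advice of at least half the length of the truth table;
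\item Proposition~\ref{oracle} shows that no relativizing proof can simply drop the monotonicity assumption. We do not prove the statement as printed in that remaining case.
\end{enumerate}
For completeness, Section~\ref{hier} treats the two hierarchy theorems, again without Loveland sets. Theorem~\ref{main} depends on nothing that follows it.

\section{Framework}

\paragraph{Words.}
Let $\Sigma=\{0,1\}$. A word $x$ has length $l(x)$, bits $x[0],x[1],\dots$ and binary value $\mathrm{int}(x)$. The pair $\langle w,x\rangle=1^{l(w)}0wx$ has length $2l(w)+l(x)+1$. Logarithms are binary and rounded down, and $N$ stands for $2^n$. The \emph{characteristic word} $L_n\in\Sigma^N$ of a language $L$ has $L_n[\mathrm{int}(x)]=1$ exactly for the $x\in L\cap\Sigma^n$.

\paragraph{Advice Classes.}
The class $\DTISP(t,s)$ consists of the languages decided by a multitape machine in time $O(t(u))$ and space $O(s(u))$ on all inputs of length $u$. We write $L\in\mathcal C/f(n)$ if there are $L'\in\mathcal C$ and words $w_n$, with $l(w_n)\le f(n)$, such that $x\in L\iff\langle w_{l(x)},x\rangle\in L'$. Resources are therefore measured on the pair, and must be respected even on wrong advice.

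\paragraph{Clocks.}
Constructibility of $t$ and $s$ is meant simultaneously: a clock for $t(u)$ steps and a ruler for $s(u)$ cells can be operated within time $O(t(u))$ and space $O(s(u))$. So for any constant $c$, a machine can be \emph{cut off}, that is, made to reject once it exceeds $ct(u)$ steps or $cs(u)$ cells. It then decides a language in $\DTISP(t,s)$. Hugel's Connection Lemma needs the same convention to meet the bounds on wrong advice.

\paragraph{Natural Properties.}
A \emph{property} is a set of words whose lengths are powers of~$2$. Given $\delta:\mathbf N\to[0,1]$, call $n$ \emph{dense} for a property $\Xi$ if $\Xi\cap\Sigma^N$ is nonempty and has at least $\delta(n)2^N$ elements. A property $\Gamma$ is:
\begin{description}
\item[$\mathcal C$-natural for partial density $\delta$] if it has a subset $\Xi\in\mathcal C$ for which infinitely many $n$ are dense;
\item[useful against $\mathcal D$] if no $L\in\mathcal D$ has $L_n\in\Gamma$ for infinitely many $n$.
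\end{description}
Hugel asks separately that $\Xi$ be infinite and that it meet the density bound infinitely often. His proof then takes the least member at a length meeting the bound, so it uses nonemptiness as we do. The two definitions coincide when $\delta$ is eventually positive or eventually zero.

\section{Direct Proofs}

\subsection{Search and Natural Proofs}

\subsubsection{The Main Theorem.}

\begin{thm}\label{main}
Let $t$ and $s$ be non-decreasing and constructible, let $t'(m)\ge m$ and $s'(m)\ge m$, and let $a:\mathbf N\to\mathbf N$ and $\delta:\mathbf N\to[0,1]$ be arbitrary. Put $\rho(m)=(1-\delta(\log m))2^m+1$. Suppose that
\[
\rho(m)\,t'(m)=O(t(\log m)),\qquad s'(m)=O(s(\log m)),
\]
and that at least one of the following holds:
\begin{itemize}
\item[(a)] $\rho$ is non-decreasing;
\item[(b)] $a(n)<2^{n-1}$ for all large $n$.
\end{itemize}
Then no $\DTISP(t',s')/a(\log N)$-natural property for partial density $\delta$ is useful against $\DTISP(t,s)/a(n)$.
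\end{thm}

\begin{proof}
Let $\Xi\subseteq\Gamma$ witness that $\Gamma$ is natural. Let $M$ decide $\Xi$ in time $O(t')$ and space $O(s')$, using advice $w_n$ on words of length $N$. Define a machine $A$:
\begin{quote}
On input $\langle w,x\rangle$, run $M$ on $\langle w,z\rangle$ for the words $z$ of length $2^{l(x)}$ in lexicographic order. At the first accepted $z$, answer $z[\mathrm{int}(x)]$. If there is none, reject.
\end{quote}
Take a large dense $n$, and run $A$ on $\langle w_n,x\rangle$ with $l(x)=n$. The inputs of $A$ and of $M$ have lengths
\[
u=2l(w_n)+n+1\quad\text{and}\quad v=2l(w_n)+N+1,\qquad\text{so}\quad N<v\le2^u.
\]
We have $\rho(N)\le\rho(v)$. This is clear under (a), while under (b) we have $v<2N$ and so $\log v=n$.

At most $(1-\delta(n))2^N$ words are rejected, so $A$ finds a member of $\Xi$ within $\rho(N)$ rounds. A round, including the writing of $\langle w_n,z\rangle$ and the cleaning of the tapes, takes $O(v+t'(v))=O(t'(v))$ steps. So does the final look-up, and all rounds share the same space. Hence, for a constant $c$ independent of $n$ and $x$, the machine $A$ uses
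\[
\text{time }O(\rho(v)t'(v))\le ct(\log v)\le ct(u),\qquad
\text{space }O(s'(v))\le cs(\log v)\le cs(u).
\]

Cut $A$ off at $ct(u)$ steps and $cs(u)$ cells, and let $L$ be the language it then decides with advice $(w_n)$. By construction $L\in\DTISP(t,s)/a(n)$. For every large dense $n$ the cut-off is not reached, so $L_n$ is the first word of $\Xi\cap\Sigma^N$. Thus $L_n\in\Gamma$ infinitely often, and $\Gamma$ is not useful.
\end{proof}

\subsubsection{Comparison with Hugel's Statement.}

Hugel's Theorem~8 has non-decreasing constructible functions $f,g,t,s$, with $g$ unbounded and $g(n)<f(n)<2^n$. It has non-decreasing $t'(m)\ge m$ and $s'(m)\ge m$ such that
\begin{equation}\label{H}
t'(m)=o\!\left(\frac{t(\log m)}{\rho(m)\log(\rho(m)t(\log m))}\right),\qquad s'(m)=o(s(\log m)).
\end{equation}
It concludes that no $\DTISP(t',s')/(f-g)(\log N)$-natural property for partial density $\delta$ is useful against $\DTISP(t,s)/f(n)$.

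Under (a) or (b), this follows from Theorem~\ref{main} with $a=f-g$. Indeed \eqref{H} implies our two bounds, and $\DTISP(t,s)/a(n)\subseteq\DTISP(t,s)/f(n)$. The logarithmic factor, the $g$ extra bits and the constructibility of the advice length are not needed.

\begin{rem}
Monotonicity of $\rho$ is not among his listed hypotheses, but the time estimate of his Proposition~6 replaces $\rho(N)$ by $\rho(2^u)$. The inequality $\rho(N)\le\rho(2^u)$ would serve us equally well in place of (a) or (b), since for non-decreasing $t'$ it gives
\[
\rho(N)t'(v)\le\rho(2^u)t'(2^u)=O(t(u)).
\]
So our proof covers every case in which his estimate is valid. Under (b) it also covers every $\delta$, however irregular. Condition (a) holds, for instance, whenever $\delta$ is non-increasing.
\end{rem}

\subsubsection{Need for a Regularity Condition.}

Hugel notes that his results relativize, and so does Theorem~\ref{main}. The following construction, in the manner of \citet{BGS}, shows that such proofs cannot reach arbitrary $\delta$ once the advice has length $2^{n-1}$. The query tape is erased after each query.

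\begin{prop}\label{oracle}
There are functions satisfying the listed hypotheses of Hugel's Theorem~8 for $n\ge2$, with $\delta>0$ and $(f-g)(n)=2^{n-1}$, and an oracle $B$ relative to which its conclusion is false.
\end{prop}

\begin{proof}
Let $I$ be the set whose least element is $8$ and in which $n$ is followed by $8N$. Let $p(k)$ be the least element of $I$ greater than $k$. Take $\delta=1/2$ on $I$ and $\delta=1$ elsewhere, $f(n)=3\cdot2^{n-2}$, $g(n)=2^{n-2}$, and
\[
t(k)=s(k)=p(k)^2\,2^{p(k)},\qquad t'(m)=s'(m)=2^{1+p(\log m-1)}>m.
\]
If $k=\log m\notin I$, then $\rho(m)=1$ and $t'(m)=2^{1+p(k)}$. If $\log m=n\in I$, then $\rho(m)\le2^{2N}$, $t'(m)=2N$ and $t(n)=64N^22^{8N}$. In both cases \eqref{H} holds.

We build $B$ in stages $n\in I$. Write $q(z)=z0^{2^{8N}}$ for $z\in\Sigma^N$. Run each of the first $n$ oracle machines on each $\langle w,x\rangle$ with $l(w)\le f(n)$ and $l(x)=n$, for $N^32^{8N}$ steps, using the oracle built so far. Unfinished runs count as rejections. Discard $z\in\Sigma^N$ if some run queries $q(z)$, or if $z$ is the table of answers of one of these machines with one of these advice words. A run makes at most $N^3$ such queries, so at most
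\[
n\,2^{3N/4+1}(N^4+1)<2^{N-1}
\]
words are discarded. Add $q(z)$ to $B$ for all the other $z$. This changes none of the runs considered so far, because words added at a later stage are too long to have been queried.

Let $\Xi$ be the set of undiscarded words from all stages. Every $n\in I$ is dense for $\Xi$. To test $z\in\Sigma^N$ with $n\in I$, use the advice $0^{N/2}$ and query $q(z)$. The pair has length $2N+1$, and $t'(2N+1)=2^{8N+1}$ leaves enough time. Inputs of any other form are rejected. So $\Xi$ is natural relative to $B$.

Now let $L\in\DTISP^B(t,s)/f(n)$. For $n\in I$, the pairs given to its machine have lengths between $n$ and $8N-1$, so it runs for $O(N^22^{8N})$ steps. For large $n\in I$, stage $n$ has therefore simulated these runs in full and discarded $L_n$. For $n\notin I$, the set $\Xi$ has no word of length $N$. Hence $\Xi$ is useful.
\end{proof}

\subsection{Voting and Hierarchies}\label{hier}

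Here we use the classical voting diagonalization, usually credited to \citet{Kannan}. Let $f(n)<2^n$, and let $R$ be a machine that halts on all inputs. Start with all advice words of length at most $f(n)$. For $i=0,\dots,f(n)$, let $b[i]$ be the answer that $R$ gives, on the $n$-bit word of value $i$, for the minority of the remaining advice words ($0$ in case of a tie). Then keep only the advice words that gave this answer.

There were fewer than $2^{f(n)+1}$ advice words, so none survives. We call $b$ the \emph{minority word} of $R$ at length $n$. No advice of length at most $f(n)$ makes $R$ compute the characteristic word $b0\cdots0$.

\subsubsection{More Advice.}

The next statement contains Hugel's Theorem~3, an earlier form of which is due to \citet{HM}. Here $\mathit{REC}$ is the class of recursive languages.

\begin{thm}
If $f(n)<2^n$ and $g(n)\ge1$ for all large $n$, then
\[
\DTISP(u\log u,\log u)/(f+g)(n)\nsubseteq \mathit{REC}/f(n).
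\]
\end{thm}

\begin{proof}
List the machines that halt on all inputs as $R_0,R_1,\dots$, each infinitely often. For large $n$ let $w_n$ be the minority word of $R_n$ at length $n$, and for the other $n$ let it be empty. Accept $\langle w,x\rangle$ iff $\mathrm{int}(x)<l(w)$ and $w[\mathrm{int}(x)]=1$. Counters of $O(\log u)$ bits do this in time $O(u\log u)$. With advice $(w_n)$ we get $L_n=w_n0\cdots0$, so $L\notin\mathit{REC}/f(n)$.
\end{proof}

\subsubsection{More Time and Space.}

For this last result we need the simulation of \citet{HS}. A fixed machine $U$ simulates any machine that runs in time $T(u)\ge u$ and space $S(u)\ge\log u$, using time $O(T\log T)$ and space $O(S)$. The constants depend only on the simulated machine.

\begin{thm}
Let $f(n)<2^n$, $t(u)\ge u$, $s(u)\ge\log u$, $t''=\omega(t\log t)$ and $s''=\omega(s)$ all be non-decreasing. Suppose that $t''$ and $s''$ are constructible, and that $f(n)$ is computable in time $O(n+f(n))$ and space $O(\log n+f(n))$. Then, with $m=2f(u)+u$,
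\[
\DTISP\bigl(2^{f(u)}(f(u)+1)\,t''(m)\log m,\ 2^{f(u)}+s''(m)\bigr)/0\ \nsubseteq\ \DTISP(t,s)/f(n).
\]
\end{thm}

\begin{proof}
For $n\ge1$ let $e(n)$ be the exponent of $2$ in $n$, and put $k=2f(n)+n+1$. Let $R_n$ be $U$ simulating machine number $e(n)$, cut off at $t''(k)$ steps and $s''(k)$ cells. Let $L_n$ be the minority word of $R_n$, padded with zeros. If machine number $e$ witnessed $L\in\DTISP(t,s)/f(n)$, then for large $n$ with $e(n)=e$ the cut-off would not be reached on pairs of length at most $k$. So $R_n$ would compute $L_n$ with suitable advice, which is impossible.

With empty advice we have $u=n+1$ and $k\le m$; pairs with nonempty advice are rejected. Compute the minority word with one flag per advice word and two passes over the flags per bit. This takes $O(2^{f(n)}(f(n)+1))$ runs of $R_n$. Their inputs are not written out: each symbol is supplied from the advice word, the index $i$ and a position counter, in $O(\log m)$ steps. The flags, counters and current run fit in space $O(2^{f(n)}+s''(m))$.
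\end{proof}

Up to constant factors, these bounds are at most those of Hugel's Theorem~5. That theorem does not list monotonicity and constructibility of $t''$ and $s''$, but its proof applies his Proposition~4, which requires them.

\section{Conclusion}

The barrier between advice classes rests on one fact: the machine that looks for the first member of a property can use the same advice as the machine that tests it. Its clock takes care of wrong advice and of sparse lengths together, so it needs no knowledge of $\delta$.

Conditions (a) and (b) arise only because resources are measured on the pair $\langle w,z\rangle$, which is longer than $z$. Hugel suggests measuring them on the second component alone. Under that convention, and for $a(n)<2^n$, the proof of Theorem~\ref{main} runs with $N$ in place of $v$ and $n$ in place of $u$, and neither condition is needed.

\end{document}
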